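# On the Limited Benefit of Subtractive Mixtures for Approximate Inference

Claude

*Autonomous unpublished manuscript*

## Abstract

Mixtures of fully-factorized components can be exponentially more compact when negative weights are allowed. Such subtractive mixtures have been proposed as variational families and as importance sampling proposals. An ordinary mixture with $k$ components improves on mean-field inference by only $O(\log k)$, but the argument breaks down when components can cancel. We prove that every subtractive mixture is dominated, up to a quasi-polynomial factor, by an ordinary mixture with rapidly decaying weights. No assumption is made on the amount of cancellation. It follows that, for every target in $d$ dimensions and every Rényi order in $(0,1)$, subtraction improves on mean-field inference by $O(\log k\cdot\log(dk))$. It also follows that an importance sampler with $N$ samples from a subtractive mixture can be replaced by one with $\mathrm{poly}(k)\,N^{1+\delta}$ samples from a small ordinary mixture, for any $\delta>0$ and in any dimension.

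## 1. Introduction

Approximate inference often replaces a target distribution $p$ by a fully-factorized distribution. The resulting divergence typically grows linearly with the dimension $d$, so correcting it by importance sampling takes exponentially many samples (Chatterjee & Diaconis, 2018). Mixtures of fully-factorized components are a natural remedy.

These mixtures come in two kinds. *Additive* mixtures have nonnegative weights, and their limits are well understood: $k$ components raise the variational bound by at most $\log k$ (Jaakkola & Jordan, 1998). *Subtractive* mixtures allow weights of either sign, as long as the sum is a density. Loconte et al. (2024) showed that some subtractive mixtures of polynomial size can only be written additively with exponentially many components. Models of this kind have been used for variational inference (Cai et al., 2024) and for importance sampling (Zellinger et al., 2025).

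This leaves open whether the exponential advantage in representation gives an exponential advantage in inference. A proposal has to cover its target but does not have to equal it, so the known separation does not decide the question. Neither does the classical $\log k$ argument, since the weights of a subtractive mixture can be arbitrarily large. The only general bounds we are aware of either grow with these weights or are linear in $d$.

We show that the answer is no, both for importance sampling and for Rényi divergences of every positive order. Roughly, anything that $k$ cancelling components can cover is also covered by an additive mixture with a modest effective number of components. These components may be very different from the original ones.

Section 3 gives examples that show what can and cannot be true. Section 4 states our main result, a domination theorem, and derives its consequences for variational inference and importance sampling. For a correlated Gaussian target with bounded correlation spectrum, for instance, polynomially many terms reduce the mean-field KL-divergence by only $O(\log^2 d)$, while that divergence can be of order $d$. All proofs are in Appendix A.

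Our bound for variational inference is optimal up to one logarithmic factor. The reverse KL-divergence, which corresponds to Rényi order zero, is a true exception. There, two terms can already gain $\Omega(d)$.

## 2. Preliminaries

Densities are defined on $\mathcal X_1\times\dots\times\mathcal X_d$, with respect to a product of $\sigma$-finite measures. This covers continuous and discrete variables. Logarithms are natural. We write $C$ for a universal constant and $C_\delta$ for a constant that depends only on $\delta$. Their values may change from line to line.

**Subtractive mixtures.** A density is *fully-factorized* if $\pi(x)=\prod_i\pi_i(x_i)$. An *additive mixture* is a convex combination of such densities. A *subtractive mixture with $k$ terms* is any probability density of the form

$$q(x)=\sum_{j=1}^k\prod_{i=1}^d f_{ji}(x_i),\tag{1}$$

where the $f_{ji}$ are integrable real or complex functions, into which the weights are absorbed. We always take $k\ge2$.

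Signed mixtures of diagonal Gaussians have this form. So do squares of $n$ factorized terms (Loconte et al., 2024; Cai et al., 2024) and Gaussian PSD models with $n$ base points (Rudi & Ciliberto, 2021), both with $k=n^2$. Campbell & Li (2019) use squares with nonnegative coefficients, for which no cancellation occurs.

**Rényi divergences.** For $\alpha\in(0,1)\cup(1,\infty)$, let

$$D_\alpha(p\|q)=\frac1{\alpha-1}\log\int p^\alpha q^{1-\alpha}.$$

The orders $\alpha=1$, which gives $\mathrm{KL}(p\|q)$, and $\alpha=\infty$ are defined by limits. The divergence is nondecreasing in $\alpha$ (van Erven & Harremoës, 2014).

For $\alpha\in(0,1)$, the gap in the variational bound of Li & Turner (2016), who index it by $1-\alpha$, equals $\frac{1-\alpha}{\alpha}D_\alpha(p\|q)$. The limit $\alpha\to0$ corresponds to the usual objective $\mathrm{KL}(q\|p)$. We write

$$\mathrm{MF}_\alpha(p)=\inf_{\pi\text{ fully-factorized}}D_\alpha(p\|\pi)$$

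for the best mean-field value.

**Importance sampling.** Given $N$ independent samples $x^{(n)}$ from $q$, the estimate of the normalizing constant of $p$, divided by its true value, is

$$W_N=\frac1N\sum_{n=1}^N\frac{p(x^{(n)})}{q(x^{(n)})}.$$

We call the pair $(q,N)$ *$\eta$-accurate for $p$* if $\mathbb E|W_N-1|\le\eta$. When $q>0$ wherever $p>0$, the estimator is unbiased, and the signal-to-noise ratio of one weight is $(\mathbb EW_1)^2/\mathbb EW_1^2=e^{-D_2(p\|q)}$.

## 3. Limits of the Standard Argument

Let $\alpha\in(0,1)$ and let $q=\sum_{j\le k}w_j\pi_j$ be additive. We have $q^{1-\alpha}\le\sum_jw_j^{1-\alpha}\pi_j^{1-\alpha}$ and $\sum_jw_j^{1-\alpha}\le k^\alpha$. Hence

$$D_\alpha(p\|q)\ge\mathrm{MF}_\alpha(p)-\frac{\alpha}{1-\alpha}\log k.\tag{2}$$

This is tight. Let $p=q$ be uniform on the $k$ points $(j,\dots,j)$, with $d\ge1/(1-\alpha)$. Hölder's inequality gives $\sum_j\prod_i\pi_i(j)^{1-\alpha}\le1$ for every fully-factorized $\pi$, with equality for a point mass at one of these points. So $\mathrm{MF}_\alpha(p)=\frac\alpha{1-\alpha}\log k$.

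**Cancellation.** With signed weights, the same argument replaces $k^\alpha$ by $\sum_j|w_j|^{1-\alpha}$, which is unbounded. This is the phenomenon of diverging components in low-rank tensor approximation (de Silva & Lim, 2008).

The difficulty cannot be avoided by reweighting the given components. Let $\varphi$ be the standard Gaussian density on $\mathbb R^d$, let $y=d^{-1/2}\sum_ix_i$, and set

$$q_h(x)\propto(\cosh(hy)-1)^n\,\varphi(x).$$

This is a signed mixture of $k=2n+1$ isotropic Gaussians. As $h\to0$, every component converges to $\varphi$, while $q_h$ converges to $q_0\propto y^{2n}\varphi$. Stirling's formula gives $D_{1/2}(q_0\|\varphi)=n\log2+O(1)$. The components are therefore at divergence of order $k$ from the mixture they define. A bound of order $\log k$ has to find new ones.

**The range of $\alpha$.** A comparison with a single mean-field distribution is only possible for $\alpha\in(0,1)$.

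For $\alpha\ge1$, let $p$ be uniform on the two constant vectors in $\{\pm1\}^d$. Then $p$ is an additive mixture with two components, and $\mathrm{MF}_\alpha(p)\ge\mathrm{MF}_1(p)=(d-1)\log2$. For these orders the right baseline is an additive mixture.

For the reverse KL-divergence, even that baseline fails. The parity distribution $p(x)=2^{-d}(1+\prod_ix_i)$ is a subtractive mixture with two terms. Every fully-factorized distribution inside its support is a point mass. Thus every additive mixture $r$ with $M$ components has $\mathrm{KL}(r\|p)\ge(d-1)\log2-\log M$.

## 4. Domination Analysis

We first state a result about subtractive mixtures alone, and then apply it to inference. All bounds are expressed through

$$\Lambda(t)=\log k\cdot\log\left(2+\min\left\{\frac t{\log k},\,dk\right\}\right),\qquad t\in[0,\infty].$$

For every $\delta>0$, this function satisfies

$$\Lambda(t)\le\log k\cdot\log(2+dk)\qquad\text{and}\qquad\Lambda(t)\le\delta t+C_\delta\log k.\tag{3}$$

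The first bound does not depend on $t$. The second does not depend on $d$.

### 4.1 Domination by Additive Mixtures

**Theorem 1.** *Let $q$ be a subtractive mixture with $k$ terms, let $\gamma\ge2$, and let $\varepsilon\in[0,1)$. There are fully-factorized densities $\pi_1,\pi_2,\dots$ and a set $E$ with $q(E)\le\varepsilon$ such that, for every $x\notin E$, some index $j$ satisfies*

$$q(x)\le K\,j^{-\gamma}\,\pi_j(x),\qquad\text{where}\quad\log K=C\gamma^2\,\Lambda\big(\log(1/\varepsilon)\big).\tag{4}$$

The factor $j^{-\gamma}$ is essential to the statement. Any distribution on a finite space is a mixture of point masses, so domination by an unrestricted mixture says nothing. In eq. 4, the points that need an index beyond $M$ have total mass at most $KM^{1-\gamma}$.

Fix $\gamma$. If $\varepsilon$ is inverse polynomial in $k$, then $K$ is polynomial in $k$, whatever the dimension. If $\varepsilon=0$, then $K=k^{O(\log(dk))}$, and the additive mixture $r\propto\sum_jj^{-\gamma}\pi_j$ satisfies $q\le2Kr$ almost everywhere. Substituting this into the definition of $D_\alpha$ gives

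$$D_\alpha(p\|r)\le D_\alpha(p\|q)+C\gamma^2\log k\cdot\log(dk)\qquad\text{for all }p\text{ and all }\alpha\in(0,\infty].\tag{5}$$

One mixture $r$ thus serves for all targets and all orders. Taking $\alpha=2$, the signal-to-noise ratio of the importance weights under $q$ is at most a quasi-polynomial factor larger than under $r$.

### 4.2 Variational Inference

For $\alpha\in(0,1)$, a single fully-factorized distribution is almost as good as the whole mixture.

**Theorem 2.** *Let $\alpha\in(0,1)$. For every density $p$ and every subtractive mixture $q$ with $k$ terms,*

$$D_\alpha(p\|q)\ge\mathrm{MF}_\alpha(p)-\frac{C}{(1-\alpha)^2}\,\Lambda\big(\mathrm{MF}_\alpha(p)\big).\tag{6}$$

This extends eq. 2 to arbitrary cancellation. For fixed $\alpha$, the gain over mean-field is $O(\log k\cdot\log(dk))$, and Section 3 shows that it can be $\Omega(\log k)$.

The second bound in eq. 3 gives a dimension-free form. For every $\delta>0$ there is a constant $C_{\alpha,\delta}$ with

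$$\mathrm{MF}_\alpha(p)\le(1+\delta)\,D_\alpha(p\|q)+C_{\alpha,\delta}\log k.$$

In particular, if a subtractive mixture reaches divergence $O(\log k)$, then so does mean-field inference.

**Example.** Let $p$ consist of $n$ independent copies of a fixed multivariate density $p_1$. For a fully-factorized $\pi$, the integral $\int p^\alpha\pi^{1-\alpha}$ is a product over the copies, so $\mathrm{MF}_\alpha(p)=n\,\mathrm{MF}_\alpha(p_1)$. If $k=e^{o(n)}$, the correction in eq. 6 is $o(n)$. The best divergence per copy then converges to exactly its mean-field value.

### 4.3 Importance Sampling

The mixture in eq. 5 has no bound on its total number of components. For a sampler with a finite budget it can be truncated.

**Theorem 3.** *Let $\delta,\eta\in(0,1)$. Let $q$ be a subtractive mixture with $k$ terms, and suppose that $(q,N)$ is $\eta$-accurate for $p$. Then there is an additive mixture $r$ with $M$ components such that $(r,N')$ is $5\eta$-accurate for $p$, where*

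$$M\le k^{C_\delta}(N/\eta)^\delta\qquad\text{and}\qquad N'\le k^{C_\delta}(N/\eta)^\delta\,\frac{N}{\eta^2}.$$

*The mixture $r$ does not depend on $p$.*

The dimension does not appear. At fixed accuracy, suppose a subtractive mixture of polynomial size succeeds with polynomially many samples. Then so does an additive mixture of polynomial size. Suppose instead that $k=e^{o(d)}$ and $N=e^{cd}$. Then $e^{o(d)}$ additive components and $e^{cd+o(d)}$ samples suffice, so subtraction does not lower the exponent $c$.

#### 4.3.1 Gaussian Targets

For Gaussian targets we can compare directly with mean-field at $\alpha=1$.

**Corollary 4.** *Let $p$ be a nondegenerate Gaussian with correlation matrix $R$, and let $\kappa$ be the largest eigenvalue of $R$. Every subtractive mixture $q$ with $k$ terms satisfies*

$$\mathrm{KL}(p\|q)\ge-\tfrac12\log\det R-C\kappa^2\log k\cdot\log(dk).$$

The first term is the divergence from $p$ to the product of its marginals.

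**Example.** Let $R_{ij}=2^{-|i-j|}$, so that $\kappa\le3$ and $\det R=(3/4)^{d-1}$. Take any positive subtractive proposal with polynomially many terms. Since $D_2\ge D_1$, its importance weights have signal-to-noise ratio at most $(3/4)^{d/2}e^{O(\log^2d)}$.

## 5. Discussion

Negative weights can shorten the exact description of a density exponentially. For importance sampling and for Rényi objectives of positive order, they give no comparable gain over additive mixtures. Polynomial gains remain possible and may matter in practice.

Our results have limitations. We do not know whether the second logarithm in $\Lambda$ can be removed. We prove that the densities $\pi_j$ exist, but give no efficient algorithm for finding them, and their one-dimensional factors need not be Gaussian. The results also do not cover deep squared circuits or Gaussian components with different full covariances, since these need not have the form of eq. 1 with small $k$.

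**The underlying entropy inequality.** All of the results above come from one inequality, which we state with explicit constants. Let $X\sim\nu$ take values in a finite product space. For $\lambda\ge1$, define

$$J_\lambda(\nu)=\inf_Z\Big[\sum_{i}H(X_i\mid Z)+\lambda\,I(X;Z)\Big],$$

where $Z$ ranges over finite-valued variables jointly distributed with $X$. This is the cost of predicting the coordinates of $X$ independently from side information, which is charged at rate $\lambda$. Up to the term $H(X)$, it is a Lagrangian form of the relaxed common information of Gastpar & Sula (2019).

A distribution $q$ has *cut rank at most $k$* if, for every set $S$ of coordinates, the matrix $q(x_S,x_{S^c})$ has rank at most $k$.

**Theorem 5.** *Let $q$ be a strictly positive distribution with cut rank at most $k$ on a finite product space. Let $\lambda\ge1$ and $m=2\lambda+1$. Every distribution $\nu$ satisfies*

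$$J_\lambda(\nu)\le\mathbb E_\nu[-\log q]+L\big(\mathrm{KL}(\nu\|q)\big),\qquad L(t)=m\log k\left(2+\lambda\log\Big(1+\frac t{m\log k}\Big)\right).$$

The proof has two cases. If $\nu$ has little mutual information across every cut, each side of a random cut serves as side information for the other. Otherwise, we re-couple the two sides of a cut through a rescaled copy of $q$. This changes the comparison by only $O(\lambda\log k)$ and moves $\nu$ geometrically closer to $q$.

Conditioning on a random set of coordinates goes back to the pinning lemma (Montanari, 2008; Raghavendra & Tan, 2012). The closest structural result we know is that of Austin (2020), who writes distributions with small dual total correlation as mixtures of near-product distributions. Those results control average pairwise correlations or a transport distance, whereas we need to control log-densities with no error term in $d$. Our re-coupling step is a weighted version of the recombination dynamics studied by Caputo & Sinclair (2018).

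## A. Proofs

We prove Theorem 5 first, then Theorem 1, and then the results on inference.

### A.1 The Entropy Inequality

All spaces in this subsection are finite, and we write $J=J_\lambda$. For a set $S$ of coordinates, $\nu_S$ is the marginal of $\nu$ on $S$, and $I_\nu(S)=I(X_S;X_{S^c})$. For the empty set of coordinates, $J=0$.

#### A.1.1 Auxiliary Lemmas

The first lemma is the standard construction of a barycentric spanner (Awerbuch & Kleinberg, 2008).

**Lemma 6.** *Let $\mathcal K$ be a compact set that spans a real vector space of dimension $l$. There are $g_1,\dots,g_l\in\mathcal K$ such that every $g\in\mathcal K$ equals $\sum_ua_ug_u$ with all $|a_u|\le1$.*

*Proof.* Choose $g_1,\dots,g_l\in\mathcal K$ to maximize $|\det(g_1,\dots,g_l)|$. By Cramer's rule, each $a_u$ is the ratio of another such determinant to this one. ∎

**Lemma 7.** *For every $\nu$ and $S$,*

$$J(\nu)\le J(\nu_S)+J(\nu_{S^c})\le J(\nu)+\lambda I_\nu(S).$$

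*Proof.* Take any channels $X_S\to Z_1$ and $X_{S^c}\to Z_2$. Run them independently given $X$, and set $Z=(Z_1,Z_2)$. Then

$$I(X;Z)=H(Z_1,Z_2)-H(Z_1\mid X_S)-H(Z_2\mid X_{S^c})\le I(X_S;Z_1)+I(X_{S^c};Z_2).$$

Also $H(X_i\mid Z)$ is at most both $H(X_i\mid Z_1)$ and $H(X_i\mid Z_2)$. Optimizing over the two channels gives the first inequality.

For the second, every $Z$ satisfies

$$I(X_S;Z)+I(X_{S^c};Z)-I(X;Z)=I(X_S;X_{S^c})-I(X_S;X_{S^c}\mid Z)\le I_\nu(S).$$

Use the same $Z$ in both $J(\nu_S)$ and $J(\nu_{S^c})$, and then optimize over $Z$. ∎

**Lemma 8.** *For every $\nu$, we have $J(\nu)\le H(\nu)+(2\lambda+1)\max_SI_\nu(S)$.*

*Proof.* Apply Lemma 7, using $Z=X_{S^c}$ to bound $J(\nu_S)$ and $Z=X_S$ to bound $J(\nu_{S^c})$. For every $S$ this gives

$$J(\nu)\le\sum_{i\in S}H(X_i\mid X_{S^c})+\sum_{i\notin S}H(X_i\mid X_S)+2\lambda I_\nu(S).\tag{7}$$

Now draw a size uniformly from $\{0,\dots,d\}$, and let $S$ be a uniformly random set of that size. Let $h_n$ be the average of $H(X_S)$ over sets of size $n$, so $h_0=0$. Summation by parts gives

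$$\mathbb E_S\sum_{i\notin S}H(X_i\mid X_S)=\frac1{d+1}\sum_{n=0}^{d-1}(d-n)(h_{n+1}-h_n)=\frac1{d+1}\sum_{n=0}^dh_n=\mathbb E_SH(X_S).$$

The sets $S$ and $S^c$ have the same law. So the two sums in eq. 7 have total expectation

$$\mathbb E_S[H(X_S)+H(X_{S^c})]=H(\nu)+\mathbb E_SI_\nu(S).$$

Averaging eq. 7 over $S$ proves the claim. ∎

**Lemma 9.** *Let $q$ be strictly positive with cut rank at most $k$. For every $\nu$ and $S$, there is a distribution $\nu'$ with $\nu'_S=\nu_S$ and $\nu'_{S^c}=\nu_{S^c}$ such that*

$$I_{\nu'}(S)\le\log k\qquad\text{and}\qquad\mathbb E_{\nu'}[-\log q]\le\mathbb E_\nu[-\log q]+\log k-I_{\nu'}(S).$$

*Proof.* Let $a$ and $b$ range over the supports of $\nu_S$ and $\nu_{S^c}$. By the theorem of Sinkhorn (1967), the rows and columns of a strictly positive matrix can be rescaled to have any prescribed positive sums with equal totals. Hence there are positive functions $u,v$ such that

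$$\nu'(a,b)=u(a)\,q(a,b)\,v(b)$$

has marginals $\nu_S$ and $\nu_{S^c}$. This matrix has rank at most $k$.

Apply Lemma 6 to the probability vectors $\nu'(\cdot\mid a)$, and let $G$ be the sum of the selected vectors. Then $\nu'(b\mid a)\le G(b)$ for all $a,b$, and $\sum_bG(b)\le k$.

Define $\psi(a,b)=\log\big(\nu'(b\mid a)/\nu_{S^c}(b)\big)$. For either $\xi\in\{\nu,\nu'\}$, Jensen's inequality gives

$$\mathbb E_\xi\psi\le\sum_b\nu_{S^c}(b)\log\frac{G(b)}{\nu_{S^c}(b)}\le\log k.$$

Since $\mathbb E_{\nu'}\psi=I_{\nu'}(S)$, the first claim follows.

The difference $\log q-\psi$ is a function of $a$ plus a function of $b$, so it has the same mean under $\nu$ and $\nu'$. Therefore

$$\mathbb E_\nu\log q-\mathbb E_{\nu'}\log q=\mathbb E_\nu\psi-\mathbb E_{\nu'}\psi\le\log k-I_{\nu'}(S).\qquad∎$$

#### A.1.2 Proof of Theorem 5

Write $\ell=\log k$, and define

$$\Delta(\nu)=J(\nu)-\mathbb E_\nu[-\log q],\qquad D(\nu)=\mathrm{KL}(\nu\|q)=\mathbb E_\nu[-\log q]-H(\nu).$$

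We must show $\Delta(\nu)\le L(D(\nu))$. This is immediate if $\Delta(\nu)\le2m\ell$, so suppose $\Delta(\nu)>2m\ell$.

1. *Some cut carries much information.* Let $S$ maximize $I_\nu(S)$. Lemma 8 gives $\Delta(\nu)\le mI_\nu(S)-D(\nu)$. Hence
$$I_\nu(S)>\frac{D(\nu)}m+2\ell.\tag{8}$$
Let $\nu'$ be given by Lemma 9 for this $S$, and write $I'=I_{\nu'}(S)\le\ell$.

2. *Re-coupling loses little.* The distributions $\nu$ and $\nu'$ have the same marginals on $S$ and $S^c$. Lemma 7 therefore gives
$$J(\nu)\le J(\nu_S)+J(\nu_{S^c})\le J(\nu')+\lambda I'.$$
Combining this with Lemma 9 and $\lambda\ge1$,
$$\Delta(\nu)\le\Delta(\nu')+(\lambda-1)I'+\ell\le\Delta(\nu')+\lambda\ell.\tag{9}$$

3. *Re-coupling makes progress.* We have $H(\nu')=H(\nu)+I_\nu(S)-I'$. Lemma 9 then gives $D(\nu')\le D(\nu)-I_\nu(S)+\ell$. By eq. 8,
$$D(\nu')+m\ell\le\Big(1-\frac1m\Big)\big(D(\nu)+m\ell\big).\tag{10}$$

4. *Iteration.* Repeat steps 1–3 for as long as the current distribution has $\Delta>2m\ell$. Since $D\ge0$, eq. 10 shows that after $T$ rounds $m\ell\le e^{-T/m}(D(\nu)+m\ell)$. The process therefore stops after
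$$T\le m\log\Big(1+\frac{D(\nu)}{m\ell}\Big)$$
rounds. Summing eq. 9 over these rounds gives $\Delta(\nu)\le2m\ell+T\lambda\ell\le L(D(\nu))$. ∎

### A.2 Domination

We first prove Theorem 1 on finite spaces by a greedy covering argument. We then reduce the general case to this one.

#### A.2.1 Auxiliary Lemmas

**Lemma 10.** *Let $q$ be as in Theorem 5, let $\gamma\ge2$ and $t\ge0$, and define $L$ with $\lambda=2\gamma$. There are fully-factorized distributions $\pi_1,\pi_2,\dots$ and a set $E$ with $q(E)<e^{-t}$ such that, for every $x\notin E$, some index $j$ satisfies*

$$q(x)\le e^{L(t)}\big(4(t+1)\big)^\gamma j^{-\gamma}\,\pi_j(x).$$

*Proof.* Let $U$ be any set with $q(U)\ge e^{-t}$, and let $\nu=q(\cdot\mid U)$. Then $\mathrm{KL}(\nu\|q)\le t$. We show that one fully-factorized distribution covers part of $U$.

Take any finite-valued $Z$ jointly distributed with $X\sim\nu$. Let $\nu^z$ be the law of $X$ given $Z=z$, and let $\pi^z$ be the product of its one-dimensional marginals. Jensen's inequality gives

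$$\lambda\log\mathbb E_\nu(\pi^z/q)^{1/\lambda}\ge\mathbb E_{\nu^z}\log(\pi^z/q)-\lambda\,\mathrm{KL}(\nu^z\|\nu).$$

The average of the right side over $z$ is

$$\mathbb E_\nu[-\log q]-\sum_iH(X_i\mid Z)-\lambda I(X;Z).$$

By Theorem 5, the supremum of this expression over $Z$ is at least $-L(t)$. The set of fully-factorized distributions is compact, so one of them, $\pi$, satisfies

$$\mathbb E_\nu Y\ge2,\qquad\text{where}\quad Y=2e^{L(t)/\lambda}(\pi/q)^{1/\lambda}.$$

Some $\tau\ge1$ must satisfy $\nu(Y\ge\tau)\ge\tau^{-2}$, since otherwise $\mathbb E_\nu Y<1+\int_1^\infty\tau^{-2}\,d\tau=2$. Put $\theta=\tau^{-2}\in(0,1]$. The set $U\cap\{Y\ge\tau\}$ has mass at least $\theta\,q(U)$, and on it

$$q\le e^{L(t)}(4\theta)^\gamma\pi.\tag{11}$$

Start with $U$ equal to the whole space. While $q(U)\ge e^{-t}$, record such a pair $(\pi,\theta)$ and remove the corresponding set from $U$. Each step removes at least one point, so the process stops. Let $E$ be the remaining set.

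Each step multiplies $q(U)$ by at most $1-\theta\le e^{-\theta}$, and $q(U)\ge e^{-t}$ before the last step. The recorded values of $\theta$ therefore sum to at most $t+1$. Number the pairs in order of decreasing $\theta$. Then $\theta_j\le(t+1)/j$, and eq. 11 gives the claim. The finite list can be extended arbitrarily. ∎

**Lemma 11.** *Let $q$ be a subtractive mixture with $k$ terms. For each coordinate $i$ there are finitely many disjoint sets $c\subseteq\mathcal X_i$, called cells, and a density $\mu_{ic}$ supported on each cell. There is also a distribution $\bar q$ on tuples $\mathbf c=(c_1,\dots,c_d)$ of cells, with cut rank at most $k$, such that*

$$q(x)\le e^2\sum_{\mathbf c}\bar q(\mathbf c)\prod_i\mu_{ic_i}(x_i)\quad\text{almost everywhere.}\tag{12}$$

*Moreover, $\min_{\mathbf c}\bar q(\mathbf c)\ge e^{-t_0}$, where $t_0=2+d\log d+dk\log(dk^2+1)$.*

*Proof.* Fix $i$. Let $\mathcal K_i$ be the set of probability densities in the complex span of $f_{1i},\dots,f_{ki}$ in $L^1$. It is compact, and it contains the $i$-th marginal of $q$. Real functions that are independent over $\mathbb R$ are also independent over $\mathbb C$, so its real span has dimension $l\le k$. Take $g_1,\dots,g_l$ from Lemma 6, and set $G=\sum_ug_u$ and $\mu_i=G/l$.

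Partition $\{G>0\}$ according to the integers $\lfloor dk^2g_u/G\rfloor$ for $u\le l$, and discard the parts of measure zero. This leaves $n_i\le(dk^2+1)^k$ cells. Let $\mu_{ic}$ be $\mu_i$ conditioned on the cell $c$.

Every $g\in\mathcal K_i$ vanishes almost everywhere outside the cells. Inside them, $g/\mu_i=l\sum_ua_ug_u/G$ with $|a_u|\le1$. This ratio varies by at most $l^2/(dk^2)\le1/d$ within a cell. Comparing it with its $\mu_i$-average on each cell gives

$$g\le\sum_c\Big(\int_cg\Big)\mu_{ic}+\frac{\mu_i}{d}.\tag{13}$$

Define an operator on integrable functions of $x_i$ by

$$T_if=\sum_c\Big(\int\omega_{ic}\,f\Big)\mu_{ic},\qquad\omega_{ic}(x_i)=\mathbf 1\{x_i\in c\}+\frac{\mu_i(c)+1/n_i}{d}.$$

By eq. 13, $g\le T_ig$ for all $g\in\mathcal K_i$. For almost every value of the other coordinates, the function $x_i\mapsto q(x)$ is a nonnegative multiple of an element of $\mathcal K_i$. Hence $q\le T_iq$ almost everywhere.

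Each $T_i$ has a nonnegative kernel and so preserves inequalities. It follows that

$$q\le T_1q\le T_1T_2q\le\dots\le T_1\cdots T_dq=\sum_{\mathbf c}Q(\mathbf c)\prod_i\mu_{ic_i},$$

where

$$Q(\mathbf c)=\int q\prod_i\omega_{ic_i}=\sum_{j=1}^k\prod_i\int\omega_{ic_i}f_{ji}.$$

The last expression shows that every matrix $Q(\mathbf c_S,\mathbf c_{S^c})$ has rank at most $k$ over $\mathbb C$, and hence over $\mathbb R$. Since $\sum_c\omega_{ic}\le1+2/d$, we have $\sum_{\mathbf c}Q(\mathbf c)\le e^2$. Since $\omega_{ic}\ge1/(dn_i)$, we have $Q(\mathbf c)\ge\prod_i1/(dn_i)$. Normalizing $Q$ gives $\bar q$. ∎

#### A.2.2 Proof of Theorem 1

Take $\bar q$ from Lemma 11, and apply Lemma 10 to it with

$$t=\min\{2+\log(1/\varepsilon),\,t_0\}.$$

This gives fully-factorized distributions $\bar\pi_j$ on tuples of cells and an exceptional set $\bar E$. Define the fully-factorized densities

$$\pi_j(x)=\prod_i\Big(\sum_c\bar\pi_{ji}(c)\,\mu_{ic}(x_i)\Big),$$

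where $\bar\pi_{ji}$ is the $i$-th factor of $\bar\pi_j$. Let $E$ be the union of the boxes $c_1\times\dots\times c_d$ with $\mathbf c\in\bar E$, together with the null set where eq. 12 fails.

If $t=t_0$, then $\bar E$ is empty, because its mass is smaller than that of any point. Otherwise, eq. 12 gives $q(E)\le e^2\bar q(\bar E)\le\varepsilon$.

Now let $x\notin E$. If $x$ lies in no box, eq. 12 gives $q(x)=0$. If it lies in a box, only that box contributes to eq. 12, and Lemma 10 gives $q(x)\le Kj^{-\gamma}\pi_j(x)$ for some $j$, with

$$\log K=2+L(t)+\gamma\log\big(4(t+1)\big).$$

It remains to simplify this expression. Write $\ell=\log k\ge\log2$. Since $m\le3\lambda$, we have $L(t)\le12\lambda^2\ell\log(2+t/\ell)$. Also $\log(t+1)\le\ell+\log(2+t/\ell)$. Therefore

$$\log K\le C\gamma^2\ell\log(2+t/\ell).$$

Finally, $t\le2+\log(1/\varepsilon)$ and $t\le t_0\le C(dk)^2$. Hence $\ell\log(2+t/\ell)\le C\Lambda(\log(1/\varepsilon))$. ∎

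### A.3 Variational Inference

*Proof of Theorem 2.* Put $s=1-\alpha$ and $F=\mathrm{MF}_\alpha(p)$. The value $F$ is finite, because an everywhere positive fully-factorized density exists. If $F=0$ there is nothing to prove. Otherwise, apply Theorem 1 with $\varepsilon=e^{-F}$ and $\gamma=2/s$.

On $E$, Hölder's inequality gives $\int_Ep^\alpha q^s\le q(E)^s\le e^{-sF}$. Outside $E$, we have $q^s\le K^s\sum_jj^{-2}\pi_j^s$. By the definition of $F$, each $\pi_j$ satisfies $\int p^\alpha\pi_j^s\le e^{-sF}$. Hence

$$\int p^\alpha q^s\le\Big(1+K^s\sum_jj^{-2}\Big)e^{-sF}\le3K^se^{-sF}.$$

Taking logarithms gives $D_\alpha(p\|q)\ge F-\log K-(\log3)/s$. Both subtracted terms are at most $Cs^{-2}\Lambda(F)$. ∎

### A.4 Importance Sampling

*Proof of Theorem 3.* We pass between accuracy and the tail of the importance weights by truncation, as in Chatterjee & Diaconis (2018).

1. *Accuracy implies coverage.* Let $B=\{p>2Nq\}$. For nonnegative numbers $a_n$,
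$$\Big(\sum_na_n-1\Big)_+\ge\sum_n(a_n-1)_+\ge\frac12\sum_na_n\mathbf 1\{a_n>2\}.$$
Applied to the terms of $W_N$, this gives $2\,\mathbb E(W_N-1)_+\ge p(B\cap\{q>0\})$. Also $1-\mathbb EW_N=p(\{q=0\})$. Hence
$$\eta\ge\mathbb E|W_N-1|=2\,\mathbb E(W_N-1)_++1-\mathbb EW_N\ge p(B).$$

2. *Construction of $r$.* Apply Theorem 1 with $\varepsilon=\eta/(4N)$ and $\gamma=1+2/\delta$. By eq. 3, $K\le k^{C_\delta}\varepsilon^{-\delta}$. Set
$$M=\big\lceil(K/\varepsilon)^{\delta/2}\big\rceil,\qquad r\propto\sum_{j\le M}j^{-\gamma}\pi_j.$$
Let $E'$ be the set of points where eq. 4 fails for every $j\le M$. Then
$$q(E')\le\varepsilon+K\sum_{j>M}j^{-\gamma}\le\varepsilon+KM^{-2/\delta}\le2\varepsilon.$$
Outside $E'$ we have $q\le2Kr$, since $\sum_jj^{-\gamma}\le2$.

3. *The mixture $r$ covers $p$.* Let $B'=B\cup E'$. Outside $B'$ we have $p\le4NKr$. Moreover,
$$p(B')\le p(B)+2Nq(E')\le2\eta.$$

4. *Coverage implies accuracy.* For $x\sim r$, split the weight $p(x)/r(x)$ according to whether $x\in B'$. The part outside $B'$ has mean $1-p(B')$ and second moment at most $4NK$. The part inside $B'$ is nonnegative with mean at most $p(B')$. The estimator with $N'$ samples from $r$ therefore satisfies
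$$\mathbb E|W_{N'}-1|\le2p(B')+\sqrt{4NK/N'}.$$
This is at most $5\eta$ for $N'=\lceil4NK/\eta^2\rceil$.

Substituting $K\le k^{C_\delta}(4N/\eta)^\delta$, and using $\delta(1+\delta)/2\le\delta$, gives the stated bounds on $M$ and $N'$. ∎

### A.5 Gaussian Targets

*Proof of Corollary 4.* We use Theorem 1 of Chen, Dafnis & Paouris (2015). It implies that, if $X$ is Gaussian with correlation matrix $R\preceq\kappa I$, then all nonnegative measurable functions $\phi_i$ satisfy

$$\mathbb E\prod_i\phi_i(X_i)\le\prod_i\big(\mathbb E\,\phi_i(X_i)^\kappa\big)^{1/\kappa}.$$

Let $p_0=\prod_ip_i$ be the product of the marginals of $p$. For a fully-factorized $\pi$, the choice $\phi_i=(\pi_i/p_i)^{1/\kappa}$ gives $\mathbb E_p(\pi/p_0)^{1/\kappa}\le1$.

Apply our Theorem 1 with $\varepsilon=0$ and $\gamma=2\kappa$, which is allowed because $\kappa\ge1$. Then

$$\mathbb E_p(q/p_0)^{1/\kappa}\le K^{1/\kappa}\sum_jj^{-2}\,\mathbb E_p(\pi_j/p_0)^{1/\kappa}\le2K^{1/\kappa}.$$

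By Jensen's inequality, $\mathbb E_p\log(q/p_0)\le\log K+\kappa\log2\le C\kappa^2\log k\cdot\log(dk)$. The claim follows from

$$\mathrm{KL}(p\|q)=\mathrm{KL}(p\|p_0)-\mathbb E_p\log(q/p_0)\qquad\text{and}\qquad\mathrm{KL}(p\|p_0)=-\tfrac12\log\det R.\qquad∎$$
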